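# The Cost of Real-Time Parsers in Machine-Checked Grammar-Constrained Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhat, Dandu, Park, and D'Antoni verified the GreatGramma decoding algorithm in Lean. Their checker models the parser as a nondeterministic pushdown automaton without silent moves, and it stores every reachable configuration. We prove that on some deterministic languages this set grows exponentially for every choice of lexer and parser, although an LR parser needs only one stack. The dangling `else` of C and Java is enough to cause this.

We also determine how far a larger automaton can lower the worst-case exponent. For automata of size $s$ and prefixes of length $n\to\infty$, the optimum is $n/(\log s)^{1+1/d}$ for deterministic languages whose chains of silent pops pass through $d$ states. For general context-free languages it is $n/\log s$, even if silent moves are allowed. Both exponents are tight up to powers of $\log\log s$. The lower bounds are unconditional and apply to checkers that store configurations explicitly.

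## 1 Introduction

Grammar-constrained decoding (GCD) keeps the output of a language model inside a formal language. Before each token is sampled, a *checker* removes the tokens after which no valid output is possible. The checker is called once per token, so it must be cheap as well as correct.

GreatGramma [16] is a GCD algorithm whose implementation drives an LALR parser with a single stack. Bhat et al. [3] proved in Lean that an executable version of the algorithm is sound and complete. Their parser differs from the implemented one in two ways.

**No silent moves.** Every transition reads a terminal, so the automaton is *real-time*. It cannot perform the unbounded chain of reductions that an LR parser may perform between two terminals.

**Explicit nondeterminism.** The checker computes the set of all reachable configurations and builds a mask for each of them.

For correctness, the second feature makes up for the first, since every context-free language has a real-time nondeterministic automaton [9]. The theorem of [3] is generic in the lexer and parser, so one might hope to recover efficiency by choosing them well. We show that this is impossible. Figure 1 illustrates the obstacle.

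```
prefix         { if(x) if(x) { if(x) if(x) if(x) ;
completion 1   else; else; else; } }
completion 2   } else; else; }
```

*Figure 1. Completion 1 needs the number of `if`s in the inner block. Completion 2 discards that number with one terminal and immediately needs the number beneath it. When the numbers are large, a real-time parser must guess in advance which ones to store.*

**Contributions.**

- **An exponential lower bound for every instantiation** (Section 4). On fixed deterministic languages, including the dangling `else`, every lexer and real-time parser produce exponentially many configurations.
- **A nearly optimal parser** (Section 5). We convert any deterministic parser for a nonempty language into one that meets all the hypotheses of [3]. In the worst case, its exponent is optimal up to a power of $\log\log s$.
- **Nearly matching bounds for context-free languages** (Section 6). Here the lower bound holds for an unambiguous language and survives the addition of silent moves.

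Sections 2 and 3 give an overview and definitions. Sections 7–9 discuss earlier work and limitations, and conclude.

## 2 The Checker and Its Stacks

### 2.1 Width and Size

The function `MaskChecker` of [3] lexes the prefix, evaluates the parser to a finite set of configurations, and calls `ComputeValidTokenMask` on each element. The cardinality of this set is therefore a lower bound on the work for one token. Its maximum over prefixes of at most $n$ characters is the *width* $w(n)$. The offline cost is measured by the size $s$ of the lexer and parser.

A deterministic parser may pop many symbols without reading input. We call the states that can occur in the middle of such a chain its *lanes*.

**Informal theorem.** *The best achievable value of $\log w(n)$ obeys the following bounds, up to constants that depend on the language. Each lower bound holds for some language in the class. Each upper bound holds for every nonempty language in the class, for large fixed $s$ as $n\to\infty$.*

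| Class | Lower bound | Upper bound |
|---|---|---|
| Deterministic, $d\ge1$ lanes | $n/(\log s)^{1+1/d}$ | $n(\log\log s)^{2+1/d}/(\log s)^{1+1/d}$ |
| Context-free | $n/\log s$ | $n\log\log s/\log s$ |

### 2.2 The Bounds at a High Level

A real-time parser of size $s$ learns $O(\log s)$ bits about its stack per terminal. A deterministic parser with $d$ lanes can use $O(B)$ terminals to reach any one of about $B^{d+1}$ stack cells. Once $B^d$ exceeds a large multiple of $\log s$, the real-time parser has no time to scan all these cells. It must guess, while pushing, which of them will matter. We show that guesses for different parts of the stack multiply, which costs one bit for every $(\log s)^{1+1/d}$ characters.

Conversely, we show that $j$ chains of pops can stop at no more than $(j+1)^{d+1}$ cells. Our parser guesses $j$ for each segment of the stack and keeps only those cells separate.

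## 3 Formal Models

Logarithms are binary, $[N]=\{1,\dots,N\}$, and stacks are written top first.

### 3.1 Parsers, Lexers, and Instances

As in [3], a *parser* $P$ has finitely many states and transitions $(q,a,\alpha,\beta,q')$. Such a transition reads the terminal $a$ and takes a configuration $(q,\alpha\gamma)$ to $(q',\beta\gamma)$. The parser starts with an empty stack and accepts by final state. It is *pruned* if every reachable configuration accepts some continuation. Its size $|P|$ is the number of states plus the sum of $1+|\alpha|+|\beta|$ over all transitions. A run remains a run when symbols are added beneath the stack, a property called *stack invariance*.

A *lexer* is a deterministic finite transducer that may fail. It emits at most one terminal per character and at most one more at the end of the input. This includes the lexers of [3]. We omit their adapter for the end-of-stream symbol. Counting that symbol as a terminal would change only constants.

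An *instance* consists of a lexer and a parser. Its size is $|P|$ plus the number of lexer states, and so is at least 2. It is an instance *for* $L\subseteq\Sigma^*$ if the strings over $\Sigma$ that it accepts are exactly those of $L$. It may have further characters, such as whitespace.

Let $\mathrm{Conf}(x)$ be the set of parser configurations reached on the terminals emitted while reading $x$. Define
$$w(n)=\max_{|x|\le n}|\mathrm{Conf}(x)|.$$
Every character is a token in [3], so each such $x$ is a token prefix. A configuration in $\mathrm{Conf}(x)$ *accepts* a character string $y$ if it accepts the terminals that the lexer goes on to emit on $y$ and at the end of the input.

### 3.2 Admissible Instances

An instance is *admissible* if it meets the hypotheses of the correctness theorem of [3]: no lexeme is empty, the lexer and parser are pruned, and whitespace is a universal separator. Put
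$$\mathrm{rate}_L(s)=\inf\ \limsup_{n\to\infty}\frac{\log w(n)}{n},$$
where the infimum is over admissible instances for $L$ of size at most $s$. Our lower bounds do not require admissibility.

For upper bounds it suffices to build a pruned parser $P$ whose terminals are the letters of $\Sigma$. Make each letter a lexeme, add a whitespace lexeme, and give each parser state a whitespace loop that leaves the stack alone. The result is admissible, has size $O(|P|)$, and has no additional configurations.

Our constructions begin with a bottom marker $\diamond$ on the stack. To start from an empty stack, add a fresh start state whose transitions match nothing and push the result of a first transition from $\diamond$. This state is final exactly when $\varepsilon\in L$.

### 3.3 Deterministic Parsers and Lanes

A *deterministic parser* has states $Q=R\uplus E$, with the start state and the final states in $R$. It has a partial transition function $\delta$ and starts with an empty stack.

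- In a *reading state* $q\in R$, it reads a letter, pushes at most one symbol, and changes state.
- In a *popping state* $e\in E$, it reads nothing, pops the top symbol $X$, and enters $\delta(e,X)$. It fails if the stack is empty.

A word is accepted if the parser is in a final state after reading it and finishing all pending pops. A *lane* is a popping state of the form $\delta(e,X)$.

Every deterministic context-free language has such a parser. It is standard that the language has a deterministic pushdown automaton whose silent moves all pop [2, §5]. Add a bottom marker, a sink, and a bit recording whether a final state has occurred since the last letter. Then hold a bounded top portion of the stack in the control. Push any overflow as one packed symbol, and enter a popping state when the held portion runs out.

## 4 Lower Bounds for Deterministic Languages

### 4.1 What One Configuration Knows

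The *$m$-profile* of a lexer state and a parser configuration is the set of strings of at most $m$ characters that they accept together. The following count is in the style of Hartmanis and Stearns [11] and Rosenberg [17].

**Lemma 1 (Profiles).** *An instance of size at most $s$ has at most $s^{m+3}$ different $m$-profiles.*

*Proof.* The lexer emits at most $m+1$ terminals on such a string. A run from $(q,\gamma)$ matches some prefix of $\gamma$, and its sequence of transitions determines that prefix. Let $\gamma'$ be the longest prefix matched by a run of at most $m+1$ transitions.

All runs of this length from $(q,\gamma)$ are possible from $(q,\gamma')$, and the converse holds by stack invariance. The profile is thus determined by the lexer state, $q$, and one sequence of at most $m+1$ transitions. There are fewer than $s$ transitions, so there are at most $s\cdot s\cdot s^{m+1}$ choices. ∎

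### 4.2 Lookup Families

Let $A$ be a finite partially ordered set. A *lookup family* for $L$ with parameters $(A,N,r,t)$ has

- a prefix $x_a$ for every table $a:[r]\times[N]\to A$, and
- a suffix $y_{i,v}$ of length at most $tr$ for every $i\in[N]^r$ and $v\in A^r$,

such that
$$x_a\,y_{i,v}\in L\iff v_g\le a(g,i_g)\text{ for all }g\in[r].\tag{1}$$
A suffix thus queries one entry in each row. For a table $a$, *test $i$* is the suffix $y_{i,v}$ with $v_g=a(g,i_g)$ for all $g$. All $N^r$ tests are valid completions of $x_a$.

**Lemma 2 (Covering).** *Suppose an instance of size at most $s$ agrees with $L$ on all strings $x_ay_{i,v}$, and*
$$|A|\ge16,\qquad N\log|A|>4(t+3)\log s.\tag{2}$$
*Then for some table $a$, every configuration in $\mathrm{Conf}(x_a)$ accepts less than a $2^{-r}$ fraction of the tests. In particular, $|\mathrm{Conf}(x_a)|>2^r$.*

*Proof.* Suppose not. For each $a$, choose a configuration in $\mathrm{Conf}(x_a)$ whose set $I\subseteq[N]^r$ of accepted tests has $|I|\ge(N/2)^r$. Let $Y$ be its $tr$-profile, and put
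$$S=\{(g,i_g): i\in I,\ g\in[r]\}.$$
If $S$ has $n_g$ entries in row $g$, then $\prod_g n_g\ge|I|$. The inequality of arithmetic and geometric means gives $|S|\ge rN/2$.

For $(g,j)\in S$, consider the set
$$\{v_g: y_{i,v}\in Y,\ i_g=j\}.$$
By (1), all its elements are at most $a(g,j)$. By the definition of $S$, it contains $a(g,j)$. Hence $Y$ determines $a(g,j)$.

The table is therefore determined by $Y$, by $S$, and by its entries outside $S$. Lemma 1 gives
$$|A|^{rN}\le s^{tr+3}\,2^{rN}\,|A|^{rN/2}.$$
Since $2\le|A|^{1/4}$, we obtain $\frac14rN\log|A|\le r(t+3)\log s$, contradicting (2). The last claim follows because every test is accepted by some configuration. ∎

The lemma also rules out discarding configurations, whether by subsumption or by a beam. A checker that continues from only $W$ configurations after $x_a$ accepts at most a $W2^{-r}$ fraction of the tests.

### 4.3 The Dangling Else

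Let $L_{\mathrm{else}}$ be the language of the grammar

```
S ::= ;  |  { S* }  |  if(x) S  |  if(x) S else S
```

The usual shift-preferring LR parser recognizes it deterministically.

**Theorem 3 (Dangling else).** *Every instance for $L_{\mathrm{else}}$ of size at most $s$ satisfies*
$$w(n)\ge2^{\lfloor n/(106s^{10})\rfloor}.$$
*The same holds for every instance that agrees with the syntax of C, or of Java, on one-function programs whose bodies use only these five strings.*

*Proof.* Abbreviate `if(x)` by $\mathtt i$ and `else;` by $\mathtt e$. We claim that
$$\{\,\mathtt i^{k_1}\ \{\,\mathtt i^{k_2}\cdots\{\,\mathtt i^{k_m}\ ;\ \mathtt e^{j_m}\}\cdots\mathtt e^{j_2}\}\ \mathtt e^{j_1}\}$$
is valid exactly when $j_h\le k_h$ for all $h$. Each `else` is generated with its own `if` directly inside the same braces, so the condition is necessary. For sufficiency, derive block $h$ using the third rule $k_h-j_h$ times and then the fourth rule $j_h$ times.

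The claim also holds in C after the header `void f(int x)`. It holds in Java between `class C{void f(boolean x)` and `}`.

Put $V=s^5\ge32$, $A=[V]$ with its usual order, $N=21V$, and $m=rN$. Index the blocks by $[r]\times[N]$. The prefix $x_a$ ends at the displayed semicolon and has $a(g,j)$ copies of $\mathtt i$ in block $(g,j)$. The suffix $y_{i,v}$ has $v_g$ copies of $\mathtt e$ in block $(g,i_g)$ and none in the other blocks.

This is a lookup family with $t=N+5V+1$. Condition (2) holds because $105V>104V+16$. Including the header,
$$|x_a|\le26+rN(5V+1)\le106\,rV^2.$$
Apply Lemma 2 with $r=\lfloor n/(106V^2)\rfloor$. The case $r=0$ is trivial. ∎

### 4.4 Super-Brackets

The next languages force a much better dependence on $s$. The alphabet of $L_d$ contains the bits $0,1$, their closers $\bar0,\bar1$, and brackets $[_j$ and $]_j$ for $j\in[d]$. Its parser pushes bits and opening brackets. On $\bar b$, it pops one symbol, which must be $b$. On $]_j$, it pops until it has removed a $[_j$. The language $L_d$ consists of the words on which this parser does not fail. The parser has one lane for each $j$.

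**Theorem 4 (Lower bound for $d$ lanes).** *For every $d\ge1$ there is $c_d>0$ such that every instance for $L_d$ of size at most $s$ satisfies*
$$w(n)\ge2^{\lfloor c_d\,n/(\log s)^{1+1/d}\rfloor}.$$

*Proof.* Let $B\ge4$ be the least integer with $B^d\ge4(d+2)\log s$. A *tree of level 0* is a word in $A=\{0,1\}^B$, which we order by equality. A *tree of level $j$* is a word
$$[_j\,T_B\ [_j\,T_{B-1}\cdots[_j\,T_1,$$
where each $T_h$ is a tree of level $j-1$. A tree of level $d$ has $N=B^d$ leaves and length at most $2B^{d+1}$.

Given an address $(h_d,\dots,h_1)\in[B]^d$ and a value $v\in A$, let $z_0$ consist of the closers of the bits of $v$ in reverse order. Define
$$z_j=(\,]_j)^{h_j-1}\ z_{j-1}\ (\,]_j)^{B-h_j+1}.$$
Suppose a tree of level $j$ is on top of the stack. The first part of $z_j$ exposes $T_{h_j}$, and the last part removes what remains once $T_{h_j}$ is gone. By induction, $z_j$ removes exactly this tree if the addressed leaf is $v$, and fails otherwise.

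Let $x_a$ consist of $r$ trees of level $d$, one for each row of $a$. Let $y_{i,v}$ consist of the $r$ corresponding words $z_d$ in reverse order. This is a lookup family with $t=(d+1)B$. It satisfies (2), because
$$N\log|A|=B^{d+1}\ge4(d+2)B\log s>4(t+3)\log s.$$
Apply Lemma 2 with $r=\lfloor n/(2B^{d+1})\rfloor$, and note that $B^{d+1}=O_d((\log s)^{1+1/d})$. ∎

The proof uses only words of length at most $2n$. So even an instance built for this length limit has $s+w(n)\ge2^{\Omega(n^{d/(2d+1)})}$, as one sees by comparing $\log s$ with $n^{d/(2d+1)}$.

Additional stacks or tapes do not help either.

**Corollary 5 (Linearly many guesses).** *Fix a nondeterministic multitape Turing machine that accepts $L_1$ and reads one letter per step. For all large $n$, some word in $L_1$ of length at most $n$ requires $\Omega(n)$ nondeterministic steps in every accepting computation.*

*Proof.* An $m$-profile is determined by the state and the cells within distance $m$ of the heads. There are thus at most $s^{m+3}$ profiles for some constant $s$, which is all that Lemma 2 uses about the machine.

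We obtain a prefix $x_a$ and tests of length $O(r)$ that cannot be covered by $2^r$ configurations. If each step has at most $b$ choices, at most $b^g$ configurations are reached on $x_a$ using at most $g$ nondeterministic steps. Hence some test requires $\Omega(r)$ such steps. ∎

## 5 A Nearly Optimal Parser

**Theorem 6 (Upper bound for $d$ lanes).** *If a nonempty language $L$ has a deterministic parser with $d\ge1$ lanes, then*
$$\mathrm{rate}_L(s)=O\!\left(\frac{(\log\log s)^{2+1/d}}{(\log s)^{1+1/d}}\right).$$

With Theorem 4, this gives $\mathrm{rate}_{L_d}(s)=(\log s)^{-1-1/d+o(1)}$.

Fix the deterministic parser $D$ and an integer $B\ge2$. Put
$$\ell=B^{d+1},\qquad K=4B^d,\qquad H=B+2.$$
Constants in this section depend on $D$. We first bound the number of cells at which chains of pops can stop. We then merge the other cells, remove the silent moves, and prune the result.

### 5.1 Where Pops Can Stop

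A *budget* is a map $\lambda:E\to\{0,\dots,\ell\}$. Informally, $\lambda(e)$ is the number of stops still allowed to a run that arrives at a cell in state $e$. With $\max\emptyset=0$, define
$$\begin{aligned}
\mu(X,\lambda)&=\max\{\lambda(e):\delta(e,X)\in R\},\\
\nu_{e'}(X,\lambda)&=\max\{\lambda(e):\delta(e,X)=e'\},\\
\Phi(X,\lambda)(e')&=\max\{\nu_{e'}(X,\lambda),\ \mu(X,\lambda)-1\}.
\end{aligned}$$

**Lemma 7 (Few stops).** *Let $X_1\cdots X_\ell$ be a stack word and let $0\le j\le\ell$. Let $\lambda_1$ be the constant budget $j$, and put $\lambda_{i+1}=\Phi(X_i,\lambda_i)$. Call $i$ marked if $\mu_i:=\mu(X_i,\lambda_i)\ge1$.*

1. *Let $0=i_0<i_1<\dots<i_j\le\ell$. Suppose each factor $X_{i_{h-1}+1}\cdots X_{i_h}$ can be removed by consecutive pops that end in a reading state. Then $i_1,\dots,i_j$ are marked.*
2. *At most $2jB^d$ indices are marked.*

*Proof.* (1) Assume inductively that all entries of $\lambda_{i_{h-1}+1}$ are at least $j-h+1$. Along a chain of pops, the budget of the current state does not decrease. Hence $\mu_{i_h}\ge j-h+1\ge1$, and all entries of $\lambda_{i_h+1}$ are at least $j-h$.

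(2) Put $\rho_1=j$ and $\rho_{i+1}=\max(\mu_i-1,0)$. Then $\lambda_i\ge\rho_i$, with equality at every state that is not a lane. Let $u_i$ list $\rho_i$ and the $d$ lane values of $\lambda_i$ in nonincreasing order. Let $u_i'$ list $\mu_i$ and the $d$ lane values $\nu_e(X_i,\lambda_i)$ in the same way.

The entries of $u_i'$ are maxima of $\lambda_i$ over disjoint sets of states. So for any threshold $\theta>\rho_i$, the list $u_i'$ has no more entries at least $\theta$ than $u_i$ has. For $\theta\le\rho_i$, all entries of $u_i$ are at least $\theta$. It follows that $u_i'\le u_i$ coordinatewise.

The list $u_{i+1}$ arises from $u_i'$ by replacing $\mu_i$ with $\rho_{i+1}$ and raising all entries below $\rho_{i+1}$ to that value. If $i$ is unmarked, nothing changes. If $i$ is marked, the entries above $\mu_i$ are unchanged and one fewer entry equals $\mu_i$.

Thus $u_i$ never increases lexicographically, and it decreases at each marked index. There are at most $(j+1)^{d+1}-1$ marked indices, which is zero for $j=0$. For $j\ge1$, their number is at most $\min\{(2j)^{d+1},B^{d+1}\}\le2jB^d$. ∎

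### 5.2 Merging Cells

Number the cells of $D$'s stack from the bottom, starting at 0. A cell's *offset* is its height modulo $\ell$. Cutting beneath each cell of offset 0 divides the stack into *segments*.

A *labelled cell* records its symbol, its offset, and either a budget or the label *plain*. A labelling is *consistent* if, whenever a cell of nonzero offset has symbol $X$ and budget $\lambda$, the cell beneath it has budget $\Phi(X,\lambda)$. A cell is *disposable* if it has a budget $\lambda$ with $\mu(X,\lambda)=0$.

In a consistent labelling, the cells with budgets form a bottom portion of each segment, and the highest budget determines the others. A given stack of height $h$ therefore has at most
$$(\ell+1)^{(|E|+1)\lceil h/\ell\rceil}\tag{3}$$
consistent labellings.

Join each disposable cell to the cell beneath it, if there is one. This divides the stack into *groups*. The *effect* of a group is the partial map $E\to Q$ giving the state reached by removing the whole group in consecutive pops.

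The automaton $M$ simulates $D$ with one stack symbol per group, above $\diamond$. The symbol holds the group's top labelled cell and its effect, so there are $B^{O(1)}$ symbols.

- When $D$ pushes, $M$ guesses a consistent label. It either pushes a new group or extends the top group and updates its effect.
- In a popping state, $M$ silently removes the top group and applies its effect, if defined.

Every run of $M$ represents an initial part of the run of $D$, so $M$ accepts only words of $L$.

**Lemma 8 (Few pops).** *Every word of $L$ has an accepting run of $M$ in which each interval with $t$ reading moves has at most $K(t+B)$ pops.*

*Proof.* Consider the accepting run of $D$, treating each push as creating a distinct cell. A cell is a *stop* if popping it leads to a reading state.

Let $b$ be a cell of offset 0. If the segment starting at $b$ is ever full, let $W_b$ be its $\ell$ cells on the last occasion that it becomes full. The sets $W_b$ are disjoint. Let $j_b$ be the number of stops in $W_b$. Label $W_b$ as in Lemma 7 with $j=j_b$, and label all remaining cells plain. This labelling is consistent at all times.

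After popping a cell that is not a stop, $D$ immediately pops the cell beneath it. The stops in $W_b$ therefore satisfy Lemma 7(1), so no stop is disposable. Hence, whenever $D$ begins to pop a group, it pops the whole group. Thus $M$ can follow the run.

Now fix an interval with $t$ reading moves. Charge each pop of $M$ to the lowest cell of its group. That cell is not disposable, or has height 0. At most $t$ of the popped cells were pushed during the interval. The others form a top portion of the stack at the start of the interval. All but at most $2\ell-2$ of them lie in full segments that are popped entirely, and at most one has height 0.

Let $\sigma$ be such a segment, with lowest cell $b$. Either $W_b=\sigma$, or the segment is refilled during the interval. In both cases all of $W_b$ is popped during the interval, and all of $W_b\setminus\sigma$ is pushed during it. Since $|\sigma\setminus W_b|=|W_b\setminus\sigma|$, the sets $\sigma\setminus W_b$ contain at most $t$ cells in total.

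By Lemma 7(2), at most $2j_bB^d$ cells of $W_b$ are not disposable. A reading move separates any two stops, so the relevant numbers $j_b$ sum to at most $t+1$. The number of pops is therefore at most
$$2t+2\ell+2(t+1)B^d\le K(t+B).\qquad∎$$

### 5.3 Running Ahead of the Input

We spread the pops evenly by letting $M$ work on guessed future letters. The automaton $M'$ has states $(q,z,k)$, where $q\in Q$, $z$ is a queue of at most $H$ letters, and $0\le k\le K$. It starts with $z=\varepsilon$ and $k=0$, and has three kinds of move:

- If $|z|<H$, silently perform a reading move of $M$ and append its letter to $z$.
- If $k<K$, silently perform a pop of $M$ and increment $k$.
- Read an input letter equal to the first letter of $z$, remove that letter from $z$, and reset $k$ to 0.

The final states are $(q,\varepsilon,0)$ with $q$ final. Clearly $M'$ accepts only words of $L$. A *round* is a sequence of silent moves followed by one input move. It has at most $H+K$ silent moves, and every accepting run is a sequence of rounds.

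**Lemma 9 (Scheduling).** *$M'$ accepts every word of $L$.*

*Proof.* Follow the run from Lemma 8, performing as many silent moves as possible in each round. We claim that by the end of the silent part of round $\tau$, every move before the $(\tau+1)$st reading move has been performed. In the last round, this means the entire run. The claim implies acceptance.

Suppose it first fails in round $\tau$. Then at most $\tau$ reading moves have been performed. Call a round *full* if it has $K$ pops. Not all of the first $\tau$ rounds are full, since there have been at most $\tau$ pushes.

Let $\tau'\le\tau$ be the last round that is not full. Its silent part ended because the queue had length $H$, so $\tau'-1+H$ reading moves had been performed by then. Rounds $\tau'+1,\dots,\tau$ thus contain $K(\tau-\tau')$ pops and at most $\tau-\tau'+1-H$ reading moves. Lemma 8 allows at most $K(\tau-\tau'-1)$ pops, a contradiction. ∎

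### 5.4 Pruning and the Assembled Parser

We prune by annotating the stack, as in the predicting machines of [13]. Annotations that list states of $M'$ would be too large, so we compress them.

The *shape* of $(q,z,k)$ is $(q,|z|,k)$. The letters of $z$ affect only which input is read. Hence whether a configuration has an accepting continuation depends only on its shape and stack. Let $\mathrm{Live}(\gamma)$ be the set of shapes that have one with stack $\gamma$. This set is closed under decreasing $k$, so it takes at most
$$(K+2)^{|Q|(H+1)}=2^{O(B\log B)}$$
values.

A successful run from a stack $Z\gamma$ either accepts without exposing $\gamma$, or first exposes $\gamma$ in a shape belonging to $\mathrm{Live}(\gamma)$. Thus $Z$ and $\mathrm{Live}(\gamma)$ determine $\mathrm{Live}(Z\gamma)$. Annotate each symbol with the live set of the stack beneath it, and annotate $\diamond$ with $\emptyset$. The annotations can be maintained locally, and they are a function of the stack.

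*Proof of Theorem 6.* The parser $P$ has the states $(q,z,0)$, and each transition performs one round of $M'$. A transition matches $K+1$ correctly annotated symbols, or a shorter such word ending in $\diamond$. It therefore knows the resulting top symbol, and hence whether the resulting configuration has an accepting continuation. Keep only the transitions for which it does. Since $L\ne\emptyset$, the parser is pruned. By Lemma 9, it accepts $L$.

A matched word is determined by its symbols and its lowest annotation, so there are $2^{O(K\log B)}$ such words. There are $2^{O(B)}$ states, and $B^{O(1)}$ choices for each move of a round. Hence $|P|=2^{O(B^d\log B)}$.

After a fixed prefix $x$ of length $n$, a configuration is determined by three things: the queue $z$, the number of cells that $D$ has popped since reading the last letter of $xz$, and a consistent labelling of $D$'s stack. By (3), there are at most
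$$2^{O(B)}\,(n+H+1)\,(\ell+1)^{(|E|+1)\lceil(n+H)/\ell\rceil}$$
configurations. The rate is therefore $O(\log B/B^{d+1})$. For large $s$, we can meet the size limit with $B^d=\Theta(\log s/\log\log s)$, which gives the stated bound. ∎

## 6 General Context-Free Languages

### 6.1 Upper Bound

**Theorem 10.** *Every nonempty context-free language $L$ has $\mathrm{rate}_L(s)=O(\log\log s/\log s)$.*

*Proof.* The case $L=\{\varepsilon\}$ is trivial. Otherwise, $L\setminus\{\varepsilon\}$ has a grammar in quadratic Greibach normal form [2, 9]. Its rules are $A\to a\beta$, where $\beta$ consists of at most two nonterminals, and we may assume every nonterminal derives a word. Let $S$ be the start symbol. For strings of nonterminals, write $\alpha\xrightarrow{u}\beta$ if there is a leftmost derivation of $u\beta$ from $\alpha$.

Divide the input into chunks of $K$ letters. A *summary* is a tuple $Z=(A,u,\eta,C)$, where $A,C$ are nonterminals, $1\le|u|\le K$, and $\eta$ is a nonterminal or $\varepsilon$. It denotes
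$$\langle Z\rangle=\{C\beta: A\xrightarrow{u}\eta C\beta\},$$
which we require to be nonempty. We call $u$ the *word* of $Z$.

*Splitting a summary.* Suppose $C\beta\in\langle Z\rangle$ and $\beta\ne\varepsilon$. We claim there is a summary $Z'$, whose word is a prefix of $u$, with
$$\beta\in\langle Z'\rangle,\qquad C\langle Z'\rangle\subseteq\langle Z\rangle.\tag{4}$$
Let $C'$ be the first symbol of $\beta$, and cut the derivation just after the step that creates this occurrence. This gives $u=u'u''$ with $A\xrightarrow{u'}\eta'\beta$ and $\eta'\xrightarrow{u''}\eta C$, where $|\eta'|\le1$. The summary $Z'=(A,u',\eta',C')$ satisfies (4).

*The parser.* The stack holds summaries $Z_1,\dots,Z_h$ above $\diamond$. The control holds the input position modulo $K$ and a string $\pi$ of nonterminals. When $\pi\ne\varepsilon$, it also holds $A$ and $u$ with $A\xrightarrow{u}\pi$. Initially $\pi=A=S$ and $u=\varepsilon$. A transition on $a$ does the following.

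1. If $\pi=\varepsilon$, let $C$ be the last component of $Z_1$. Either remove $Z_1$, provided $C\in\langle Z_1\rangle$, or replace it by some $Z'$ with $C\langle Z'\rangle\subseteq\langle Z_1\rangle$ whose word is a prefix of that of $Z_1$. Set $\pi=A=C$ and $u=\varepsilon$.
2. Rewrite the first symbol of $\pi$ by a rule with terminal $a$, and append $a$ to $u$.
3. If a chunk has ended and $\pi$ begins with a symbol $C$, push $(A,u,\varepsilon,C)$ and set $\pi=\varepsilon$.

The parser accepts when $\pi=\varepsilon$ and $h=0$. A transition can record this in the state by matching up to two stack symbols. The size of the parser is $2^{O(K)}$.

*Correctness.* After a prefix $x$, the following holds for every $\beta\in\langle Z_1\rangle\cdots\langle Z_h\rangle$. If $\pi=\varepsilon$, then $S\xrightarrow{x}\beta$. Otherwise $x=x'u$ with $S\xrightarrow{x'}A\beta$. Each of the three steps preserves this invariant, so only words of $L$ are accepted.

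Say that the configuration *represents* the strings in $\pi\langle Z_1\rangle\cdots\langle Z_h\rangle$. If it represents $\omega$ and $\omega\xrightarrow{a}\omega'$, then by (4) some successor on $a$ represents $\omega'$. So all of $L$ is accepted. Every configuration represents some string and every nonterminal derives a word, so the parser is also pruned.

*Width.* Each chunk contributes at most one summary to the stack, and the word of that summary is a factor of the chunk. A given prefix of length $n$ therefore has at most $2^{O(K)}\,(O(K^2))^{n/K}$ configurations. Take $K=\Theta(\log s)$. ∎

### 6.2 A Lower Bound with Silent Moves

A *block* is a word $u\#v\#z\#$ with $u,v,z\in\{0,1\}^*$. Let $U$ consist of the words $b_1\cdots b_r\,y_r\cdots y_1$, where each $b_g$ is a block and $y_g\in\{\triangleleft,\triangleright\}$. The letter $y_g=\triangleleft$ requires $v=u^{\mathrm R}$ in block $g$, and $y_g=\triangleright$ requires $z=v^{\mathrm R}$. Here $\mathrm R$ denotes reversal. This language has the unambiguous grammar
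$$\begin{aligned}
S&\to\varepsilon\mid T\#W\#S{\triangleleft}\mid W\#T\#S{\triangleright},\\
T&\to0T0\mid1T1\mid\#,\qquad W\to\varepsilon\mid0W\mid1W.
\end{aligned}$$

In this subsection the parser may have silent transitions. We count in $\mathrm{Conf}(x)$ only the configurations reached immediately after the last terminal is read. Closing this set under silent moves can only enlarge it.

**Theorem 11.** *There is $c>0$ such that every instance for $U$ of size at most $s$, even with silent moves, satisfies $w(n)\ge2^{\lfloor cn/\log s\rfloor}$.*

*Proof.* Put the lexer into the control and split up the transitions. This gives an automaton $P'$ with $s^{O(1)}$ states, in which a move reads at most one character and pushes or pops at most one symbol.

Let $k=\lceil C\log s\rceil\ge6$ for a large constant $C$. For $a\in(\{0,1\}^k)^r$, let $x_a$ consist of the blocks $a_g\#a_g^{\mathrm R}\#a_g\#$. All $2^r$ suffixes in $\{\triangleleft,\triangleright\}^r$ complete $x_a$.

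We claim that for some $a$, no configuration reachable on $x_a$ accepts two of these suffixes that differ in at least $r/4$ places. Each configuration then accepts at most $\sum_{j<r/4}\binom rj\le2^{5r/6}$ of them. Hence $|\mathrm{Conf}(x_a)|\ge2^{r/6}$. Since $|x_a|=r(3k+3)$, the theorem follows.

Suppose the claim fails, and choose such a pair $y,y'$ for each $a$.

*Checking two suffixes at once.* Let $P_{y,y'}$ run $P'$ on its input and then silently empty the stack, carrying one mark for each suffix. The mark for $y$ starts as $(q,0)$, where $q$ is the state reached. When $X$ is popped, a mark $(q,i)$ may become

- $(q',i')$, if $P'$ can go from $(q,X)$ to $(q',\varepsilon)$ reading letters $i+1,\dots,i'$ of $y$; or
- *done*, if $(q,X)$ accepts the rest of $y$.

A mark that is done stays done. At the empty stack, the mark must be done, or $(q,\varepsilon)$ must accept the rest of $y$. The mark for $y'$ behaves in the same way. Thus $P_{y,y'}$ accepts $x$ exactly when some configuration reachable on $x$ accepts both suffixes.

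*Choosing subruns.* Call a run *balanced* if it ends at its starting height and never goes lower. An accepting run of $P_{y,y'}$ on $x_a$ is balanced. A nonempty balanced run consists either of a move that leaves the stack alone and a balanced run, or of a push, a balanced run, a pop, and a balanced run. This gives a tree of balanced subruns. Each node has at most two children and at most two moves of its own.

For each $g$ with $y_g\ne y'_g$, choose a lowest node that reads at least $k/3$ bits of block $g$. It reads at most $2k/3+2\le k$ of them, and they are consecutive. So it never reads all three copies of a bit of $a_g$. For at least $k/6$ bits of $a_g$, it reads some copy and misses another.

Call a bit of $a_g$ *split* if $y_g\ne y'_g$ and some chosen node reads some but not all of its copies. At least $rk/24$ bits are split.

*Counting.* The *record* of $a$ lists $y$, $y'$, the nesting of the chosen nodes, and the state and input position at each of their endpoints. There are at most $2r$ endpoints. In time order, the input positions form a nondecreasing sequence bounded by $r(3k+3)$, giving $k^{O(r)}$ choices. The indices in the marks form two nondecreasing sequences bounded by $r$, giving $2^{O(r)}$ choices. The remaining data have $s^{O(r)}$ choices. So there are $(sk)^{O(r)}$ records, and each determines which bits are split.

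Suppose $a$ and $a'$ have the same record. Replace a chosen subrun for $a$ by the corresponding subrun for $a'$. The result is an accepting run on a word $x$ that agrees with $x_{a'}$ inside the subrun and with $x_a$ outside it. Both $xy$ and $xy'$ lie in $U$. In each block where the suffixes differ, the three copies of every bit of $x$ therefore agree.

It follows that $a$ and $a'$ agree on all split bits. Hence
$$2^{rk}\le(sk)^{O(r)}\,2^{rk-rk/24},$$
which is false when $C$ is large enough. ∎

## 7 Related Work

### 7.1 Constrained Decoding

Our model is that of Bhat et al. [3], whose theorems concern correctness and are unaffected by our bounds. The implementation of GreatGramma [16] and the stack classifier of Li et al. [14] use deterministic parsers with silent moves. XGrammar [6] maintains parallel stacks of a nondeterministic automaton with silent moves, which is the representation addressed by Theorem 11.

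Alpay and Senturk [1] give a quadratic per-token lower bound for engines that preserve all parses of a particular ambiguous grammar. That cost disappears for an equivalent grammar. Our bounds concern a different class of engines, and they hold for every automaton for the language.

### 7.2 Real-Time Computation and Limited Nondeterminism

The closest earlier results say that some deterministic context-free languages have no deterministic real-time recognizer [5, 10, 17]. Rosenberg [17] proved this even for multitape machines. The count in Lemma 1, and the idea of forcing a machine to skip stored blocks, come from this line of work and from [11]. Applied to an entire set of configurations, that count yields at most a linear bound on width, because a prefix holds only $O(n)$ bits. Lemma 2 obtains an exponential bound by applying it to one configuration that passes many tests.

Fischer and Kintala [7] established a hierarchy of real-time machines by their number of guesses. We know of no earlier linear lower bound on that number for a deterministic context-free language. Herzog [12] and Goldstine, Leung, and Wotschke [8] measure guesses in pushdown automata with silent moves, where deterministic languages need none. The latter prove that palindromes need linearly many guesses. This does not imply exponential width, since the usual palindrome automaton has linear width.

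### 7.3 Pushdown Constructions

Trading size for speed follows the linear speed-up theorem [11]. The summaries in Theorem 10 are small pieces of a graph-structured stack [18]. Theorem 11 combines the finite-automaton description of accepting stacks [4] with an interchange argument in the style of [15].

## 8 Discussion

### 8.1 Lessons for Formalization

A verified checker that is efficient on all LR languages cannot be obtained just by supplying a better lexer and parser to the existing theorem. The parser type or its evaluator must change. Adding silent pops brings the width down to one for deterministic languages. For all unambiguous languages, Theorem 11 shows that the explicit set must also be replaced, for example by a graph-structured stack.

### 8.2 Scope and Limitations

Our lower bounds count configurations. They do not apply to chart parsers or other shared representations. They are worst-case bounds, and languages with a real-time deterministic parser have width one.

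Theorem 3 is asymptotic, and we do not claim that its dependence on $s$ is optimal. The upper bounds describe growth as $n\to\infty$ and leave a gap of a power of $\log\log s$. Our proofs have not been mechanized.

## 9 Conclusion

On some deterministic languages, the verified GreatGramma checker needs exponentially many stacks under every instantiation. A larger automaton can always lower the exponent, but in the worst case only by a power of the logarithm of its size. That power is $1+1/d$ for deterministic parsers with $d$ lanes, and $1$ for context-free languages in general.
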